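\documentclass[final,3p,lefttitle,fleqn,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\def\C{\mathbb C}
\def\T{\mathrm{T}}
\def\PP{\mathscr{P}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Ran}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Bez}{\operatorname{Bez}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{A closed formula for Moore-Penrose inverses of rank-deficient Toeplitz and low-rank block Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a closed formula for the Moore-Penrose inverse of a block Toeplitz matrix with $m$ block rows, $n$ block columns and rank $0<r<\min\{m,n\}$. This class contains every nonzero rank-deficient Toeplitz matrix. The formula involves only explicit circulants and three mosaic Toeplitz matrices of order $r$. We also find the exact displacement rank of the inverse. For a fixed block size and known $r$, any entry of the inverse can be computed in $O(r\log r\log(m+n))$ exact arithmetic operations. In the same model, the minimum-norm least squares problem for a nonzero block Toeplitz matrix of arbitrary, unknown rank $r$ is solved deterministically in $O((m+n)\log r+r\log^2r)$ operations.
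\end{abstract}

\begin{keyword}
Toeplitz matrix \sep Block Toeplitz matrix \sep Moore-Penrose inverse \sep Characteristic polynomial \sep Bezoutian \sep Displacement rank
\MSC[2020] 15B05 \sep 15A09 \sep 68W30
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

Consider a block Toeplitz matrix $T=(a_{i-j})_{i,j=0}^{m-1,n-1}$ with $a_k\in\C^{\mu\times\nu}$, and put $r=\rank T$ and $N=m+n$. Its Moore-Penrose inverse $T^\dag$ is the only matrix $X$ for which
\begin{equation}\label{penrose}
TXT=T,\quad XTX=X,\quad (TX)^*=TX,\quad (XT)^*=XT.
\end{equation}
The vector $T^\dag b$ is the least squares solution of $Tx=b$ of smallest norm. In the scalar case $\mu=\nu=1$, the matrix $T$ is rank-deficient exactly when $r<\min\{m,n\}$.

Gohberg and Semencul \cite{GS} wrote the inverse of a Toeplitz matrix in terms of triangular Toeplitz matrices. Xu \cite{X} obtained a formula of this type for the Moore-Penrose inverse of a singular square Toeplitz matrix, and Xie and Wei \cite{XW} studied its stability. Matrices of full column rank were treated by Heinig \cite{H2004}.

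Heinig and Hellinger \cite{HH1993,HH1994,HHdisp} showed that Moore-Penrose inverses of Hankel and Toeplitz matrices are generalized Bezoutians. In particular, for a square Toeplitz matrix, $T^\dag$ is a sum of two Toeplitz Bezoutians, so its displacement rank is at most $4$. For generalized inverses of block and mosaic matrices, see Heinig \cite{H1995} and Adukov \cite{A}. Combined with superfast solvers \cite{Pan}, including the recent deterministic solver of Khichane and Neiger \cite{KN}, displacement structure gives a description of $T^\dag$ by $O(N)$ numbers. It is computed in $O(N\log^2N)$ operations and applied to a vector in $O(N\log N)$ operations. These bounds do not decrease with the rank.

Recently, Ban and Hu \cite{BH} proved that, for a nonzero rank-deficient scalar Toeplitz matrix,
\begin{equation}\label{BHformula}
T^\dag=(I_n-\widetilde N)\,T^-\,(I_m-\widetilde M).
\end{equation}
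Here $T^-$ is a $\{1,2\}$-inverse built from the first characteristic polynomial and up to three inverted Toeplitz blocks, and $\widetilde N$, $\widetilde M$ are the orthogonal projections onto $\Ker T$, $\Ker T^*$. The projections are obtained from a QR factorization with $\max\{m,n\}-r$ columns.

In this paper, we replace \eqref{BHformula} by a formula without projections, which also holds for block matrices. Our results are the following.
\begin{enumerate}
\item If $0<r<\min\{m,n\}$, then
\[
T^\dag=\widehat U\,G^{-1}WH^{-1}\,\widehat V,
\]
where $\widehat U$, $\widehat V$ are submatrices of explicit block $\theta$-circulants, and $G$, $W$, $H$ are mosaic Toeplitz matrices of order $r$ (Theorem~\ref{thm.MP}). In the scalar case these five matrices are Toeplitz, and every factor is written out in Theorem~\ref{thm.scalar}.
\item Under the same hypothesis, the displacement rank of $T^\dag$ equals the sum of the ranks of two matrices read off the border of $T$ (Theorem~\ref{thm.disp}). This decides, for each rank-deficient Toeplitz matrix, whether the bound $4$ is attained.
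\item Fix $\mu,\nu$. If $r$ is known and $0<r<\min\{m,n\}$, then $T^\dag$ is described by $O(r)$ numbers, computed from $O(r)$ entries of $T$ in $O(r\log r\log N)$ operations. For every $T\ne0$, with no assumption on the rank, $T^\dag b$ is computed in $O(N\log r+r\log^2r)$ operations (Theorem~\ref{thm.cost}).
\end{enumerate}
Thus the cost of describing $T^\dag$ depends only logarithmically on the dimensions. The last bound is always $O(N\log^2N)$, and it is of smaller order whenever $r=o(N)$. All costs refer to exact arithmetic.

To our knowledge these three results are new, but several ingredients are known. The kernel structure in Lemma~\ref{lem.char} is classical \cite{HR1984,H1995,A}. The completion of a band Toeplitz matrix to a circulant appears in Jain \cite{J}. Zvonarev and Golyandina \cite{ZG} used it, on a rotated Fourier grid, to compute a basis of the solutions of a scalar recurrence, and our outer factors rest on the same idea. The use of modular powering to reach distant terms of a recurrence is due to Fiduccia \cite{F}.

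Section~\ref{sec2} decomposes $T$ by means of circulants. Section~\ref{sec3} contains the formula and the displacement rank. Section~\ref{sec4} gives the algorithm, its cost and an example, and Section~\ref{sec5} concludes.

\section{Circulant decompositions of low-rank block Toeplitz matrices}\label{sec2}

In this section we assume that
\begin{equation}\label{low}
0<r<\min\{m,n\},
\end{equation}
and we reduce $T$ to a matrix of order $r$ whose inverse is \emph{mosaic Toeplitz}, that is, partitioned into Toeplitz blocks.

We begin with notation. Identify $\C^{\nu l}$ with the space $\PP_l^\nu$ of $\C^\nu$-valued polynomials of degree less than $l$. The monomials $z^ie_j$ form its standard orthonormal basis. Write $[z^i]g$ for the coefficient of $z^i$ in $g$. Let $a(z)=\sum_{k=1-n}^{m-1}a_kz^k$ and
\[
K_l=\{x\in\PP_l^\nu:\ [z^i]\,ax=0\ \text{ for }\ l-n\le i\le m-1\},\qquad 0\le l\le N.
\]
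Then $K_0=0$, $K_n=\Ker T$ and $K_N=\PP_N^\nu$. Comparing the ranges of $i$ gives
\begin{equation}\label{shift}
K_l+zK_l\subseteq K_{l+1},\qquad K_l\cap zK_l=zK_{l-1}\qquad(0<l<N).
\end{equation}

A \emph{right characteristic matrix} of $T$ is a $\nu\times\nu$ polynomial matrix $P$ with $\det P\not\equiv0$, together with integers $d_j\ge0$ of sum $r$, such that the $j$th column $p_j$ of $P$ lies in $K_{d_j+1}$. A \emph{left characteristic matrix} is a $\mu\times\mu$ polynomial matrix $Q$ with $\det Q\not\equiv0$, together with integers $d'_j\ge0$ of sum $r$, such that the rows $q_j$ of $Q$ satisfy
\begin{equation}\label{left}
\deg q_j\le d'_j,\qquad [z^i]\,q_ja=0\quad(d'_j+1-n\le i\le m-1).
\end{equation}
In the scalar case one can take $P=Q=p$, the first characteristic polynomial used in \cite{BH}.

\begin{lemma}\label{lem.char}
Under \eqref{low}, right and left characteristic matrices exist. Moreover, $K_{n+1}=K_n+zK_n$, and $\dim K_l=\nu l-r$ for $r\le l\le n+1$.
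\end{lemma}

\begin{proof}
Put $\kappa_l=\dim K_l$, $\kappa_{-1}=0$ and $\rho_l=\nu l-\kappa_l$. By \eqref{shift}, $\kappa_{l+1}\ge2\kappa_l-\kappa_{l-1}$, so the integer sequence $\rho_0,\dots,\rho_N$ is concave. Since $\rho_0=\rho_N=0$ and $\rho_n=r$,
\[
-1<-r/m\le\rho_{n+1}-\rho_n\le\rho_n-\rho_{n-1}\le r/n<1.
\]
Hence $\rho_{n-1}=\rho_n=\rho_{n+1}$, and $K_{n+1}=K_n+zK_n$ follows from \eqref{shift} by counting dimensions.

For $l=0,\dots,n-1$, choose a basis of a complement of $K_l+zK_l$ in $K_{l+1}$, and give each of its $\kappa_{l+1}-2\kappa_l+\kappa_{l-1}$ elements $p_j$ the index $d_j=l$. Altogether we choose $\kappa_n-\kappa_{n-1}=\nu$ vectors, and their shifts span $K_n$. Summing twice gives $\kappa_l=\sum_j\max\{l-d_j,0\}$ for $l\le n$. The case $l=n$ shows that $\sum_jd_j=r$, and then $\kappa_l=\nu l-r$ for $r\le l\le n$.

Suppose that $\det P\equiv0$. Then the projection onto some $\nu-1$ coordinates is injective on the $\C(z)$-span of the $p_j$, and so on $K_n$. This gives $\kappa_n\le(\nu-1)n$, that is, $r\ge n$, a contradiction.

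Finally, the $n\times m$ block Toeplitz matrix with symbol $z^{n-m}a(z)^\T$ is $T^\T$ with its block rows and block columns reversed, so it has rank $r$. The transpose of a right characteristic matrix of it satisfies \eqref{left}.
\end{proof}

Next, fix $\theta\ne0$. For a rational matrix $\Phi$ with no poles at the roots of $z^n=\theta$, define the block $\theta$-circulant
\begin{equation}\label{circ}
C_n(\Phi)=C_{n,\theta}(\Phi)=\Big(\frac1n\sum_{\zeta^n=\theta}\zeta^{j-i}\,\Phi(\zeta)\Big)_{i,j=0}^{n-1}.
\end{equation}
It is the matrix of multiplication by $\Phi$ modulo $z^n-\theta$, so $C_n(\Phi\Psi)=C_n(\Phi)C_n(\Psi)$. With $\Phi^\#(z)=\Phi(1/\bar z)^*$, we also have
\begin{equation}\label{adj}
C_{n,1/\bar\theta}(\Phi)^*=C_{n,\theta}(\Phi^\#).
\end{equation}

Fix characteristic matrices $P$ and $Q$. We call $\theta\neq0$ \emph{admissible} if $\det(P^\#P)$ has no zero with $\zeta^n=\theta$ and $\det(QQ^\#)$ has no zero with $\zeta^m=\theta$. This excludes at most $4r$ nonzero values. If $\theta$ is admissible, then so is $1/\bar\theta$.

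Let $E\in\C^{\nu n\times r}$ have as columns the monomials $z^ie_j$ with $n-d_j\le i<n$. Let $F\in\C^{\mu m\times r}$ have as columns the monomials $z^ie_j$ with $0\le i<d'_j$. In both matrices the columns are grouped by $j$, and $i$ increases within a group.

\begin{theorem}\label{thm.dec}
Let $T$ satisfy \eqref{low}, and let $\theta$ be admissible. Put
\begin{equation}\label{defM}
M=F^\T C_m(Q)\,T\,C_n(P)E,\qquad U=E^\T C_n(P^{-1}),\qquad V=C_m(Q^{-1})F.
\end{equation}
Then $T=VMU$ and $M$ is invertible. Moreover, $W=M^{-1}$ is mosaic Toeplitz, with blocks of sizes $d_i\times d'_j$.
\end{theorem}

\begin{proof}
For $i<n-d_j$, the column of $C_n(P)$ indexed by $z^ie_j$ is $z^ip_j$, which lies in $\Ker T$. For $i\ge d'_j$, the row of $C_m(Q)$ indexed by $z^ie_j$ is the functional $y\mapsto[z^i]\,q_jy$. Its value on the $k$th block column of $T$ is $[z^{i-k}]\,q_ja$, which is zero by \eqref{left}. Therefore
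\[
C_m(Q)\,T\,C_n(P)=FME^\T.
\]
Both circulants are invertible, so $T=VMU$ and $\rank M=r$.

Let $u,u'$ be consecutive rows of $U$ in one group, and let $v,v'$ be consecutive columns of $V$ in one group. Since the circulants are block Toeplitz,
\[
u'(zx)=ux\quad(x\in\PP^\nu_{n-1}),\qquad [z^i]v'=[z^{i-1}]v\quad(1\le i\le m-1).
\]
Choose $x,x'$ with $Tx=v$ and $Tx'=v'$. As $T=VMU$ and $V$ is injective, $Ux$ and $Ux'$ are the columns of $W$ that correspond to $v$ and $v'$. For $1\le i\le m-1$,
\[
[z^i]\,a(zx-x')=[z^{i-1}]v-[z^i]v'=0.
\]
Thus $zx-x'\in K_{n+1}=zK_n+K_n$. After changing $x$ and $x'$ by elements of $\Ker T$, we may assume that $x'=zx$. Then $x\in\PP_{n-1}^\nu$ and $u'x'=ux$. This says that each block of $W$ is constant along its diagonals.
\end{proof}

In the scalar case, $M$ is a single Bezoutian. For a polynomial $g$ of degree at most $r$, let $\Bez(g,p)$ be the $r\times r$ coefficient matrix of
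\[
B_g(z,w)=\frac{g(z)p(w)-p(z)g(w)}{z-w}.
\]
Let $J_k$ be the flip matrix of order $k$. When $T$ is scalar, $p_j$ denotes the $j$th coefficient of $p$.

\begin{lemma}\label{lem.bez}
In Theorem~\ref{thm.dec}, let $\mu=\nu=1$ and $P=Q=p=\sum_{j=0}^rp_jz^j$. Then $M=\Bez(f,p)J_r$, where $f=\sum_{l=0}^rf_lz^l$ and
\begin{equation}\label{deff}
f_l=\sum_{j=0}^{l-1}p_j\big(a_{l-j-n}-\theta a_{l-j+m-n}-\theta a_{l-j}\big)-\theta^2\sum_{j=l+1}^{r}p_ja_{m+l-j}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h_k=a_{k+1-n}$ for $0\le k\le N-2$, and $h_k=0$ for larger $k$. The matrix $TJ_n$ has the generating function $R(z,w)=\sum_{i<m,\,j<n}h_{i+j}z^iw^j$. For $c\in\{0,m,n\}$, let $s_c(z)=\sum_{l\ge0}h_{c+l}z^{l+1}$. Then
\[
(z-w)\sum_{i,j\ge0}h_{c+i+j}z^iw^j=s_c(z)-s_c(w).
\]
Since $h_{i+j}=0$ when both $i\ge m$ and $j\ge n$, it follows that
\begin{equation}\label{incl}
(z-w)R=s_0(z)-s_0(w)-z^m\big(s_m(z)-s_m(w)\big)-w^n\big(s_n(z)-s_n(w)\big).
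\end{equation}
We have $\sum_jp_jh_{k-j}=0$ for $r\le k\le N-2$, and $N-1-c\ge r$. Hence $ps_c=\gamma_c+z^{N-c}\gamma$, where
\[
\gamma_c=\sum_{l=1}^{r}\Big(\sum_{j<l}p_ja_{c-n+l-j}\Big)z^l,\qquad
\gamma=\sum_{l=0}^{r-1}\Big(\sum_{j>l}p_ja_{m+l-j}\Big)z^l.
\]
Multiply \eqref{incl} by $p(z)p(w)$. The terms with $z^N$ and $w^N$ cancel, and we obtain
\[
p(z)p(w)R=B_{\gamma_0}-z^mB_{\gamma_m}-w^nB_{\gamma_n}-z^mw^nB_\gamma.
\]
Now reduce modulo $z^m-\theta$ and $w^n-\theta$. The right side becomes $B_f$. The left side becomes the generating function of
\[
C_m(p)\,TJ_n\,C_n(p)^\T=C_m(p)\,T\,C_n(p)J_n=FME^\T J_n,
\]
which is also the generating function of $MJ_r$.
\end{proof}

\begin{remark}
The coefficients $p_0$ and $p_r$ may vanish. In \cite{BH} these cases produce two additional triangular blocks. Here they need no separate treatment.
\end{remark}

\section{A formula for the Moore-Penrose inverse and its displacement rank}\label{sec3}

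We now derive the main formula. The reason for using circulants is that the Gram matrices of the outer factors are again submatrices of circulants.

\begin{theorem}\label{thm.MP}
Let $T$ be a block Toeplitz matrix with $0<r<\min\{m,n\}$. Let $P$, $Q$ be right and left characteristic matrices of $T$, and let $\theta$ be admissible. Then the $r\times r$ mosaic Toeplitz matrices
\begin{equation}\label{defGH}
G=E^\T C_n\big((P^\#P)^{-1}\big)E,\qquad H=F^\T C_m\big((QQ^\#)^{-1}\big)F
\end{equation}
are invertible, and
\begin{equation}\label{main}
T^\dag=C_n\big((P^\#)^{-1}\big)E\;G^{-1}WH^{-1}\;F^\T C_m\big((Q^\#)^{-1}\big),
\end{equation}
where $W$ is the mosaic Toeplitz matrix of Theorem~\ref{thm.dec}. If $|\theta|=1$, then $G$ and $H$ are Hermitian positive definite.
\end{theorem}

\begin{proof}
Put $\widehat U=C_n((P^\#)^{-1})E$ and $\widehat V=F^\T C_m((Q^\#)^{-1})$. Then $G=U\widehat U$ and $H=\widehat VV$.

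Theorem~\ref{thm.dec}, applied with $1/\bar\theta$ in place of $\theta$, gives a second full-rank factorization $T=V'M'U'$. By \eqref{adj}, $\widehat U=U'^*$ and $\widehat V=V'^*$. The matrices $U$ and $U'$ have the same row space, and $V$ and $V'$ have the same column space. So $\widehat U=U^*S$ and $\widehat V=S'V^*$ with invertible $S$, $S'$. Consequently $G=UU^*S$ and $H=S'V^*V$ are invertible, and the right side of \eqref{main} equals
\[
X=U^*(UU^*)^{-1}M^{-1}(V^*V)^{-1}V^*.
\]
This is MacDuffee's expression for $T^\dag$ (see \cite{BG}). Indeed, $TX=V(V^*V)^{-1}V^*$ and $XT=U^*(UU^*)^{-1}U$, from which \eqref{penrose} follows. If $|\theta|=1$, then $1/\bar\theta=\theta$ and $S=S'=I_r$.
\end{proof}

For scalar matrices, the middle factors come from one B\'ezout identity and two positive definite Toeplitz systems of order $r$. The two systems coincide when $m=n$. Let $L(x)$ denote the lower triangular Toeplitz matrix with first column $x$.

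\begin{theorem}\label{thm.scalar}
Let $T\in\C^{m\times n}$ be a nonzero rank-deficient Toeplitz matrix with first characteristic polynomial $p$. Let $\theta$ be admissible with $|\theta|=1$, and let $f$ be given by \eqref{deff}. Then there are polynomials $u,v$ with $uf+vp=1$, and $\max\{\deg f,\deg p\}=r$.

Put $\varphi=-u/p$ if $\deg p=r$, and $\varphi=v/f$ otherwise. Let $\varphi_l$ be the coefficient of $z^{-l-1}$ in the expansion of $\varphi$ at infinity. For $k\in\{m,n\}$, let $x=(x_0,\dots,x_{r-1})^\T$ solve
\[
G_kx=(1,0,\dots,0)^\T,\qquad G_k=\Big(\frac1k\sum_{\zeta^k=\theta}\frac{\zeta^{j-i}}{|p(\zeta)|^2}\Big)_{i,j=0}^{r-1},
\]
and set $\tilde x=(0,\bar x_{r-1},\dots,\bar x_1)^\T$ and $\Gamma_k=x_0^{-1}\big(L(x)L(x)^*-L(\tilde x)L(\tilde x)^*\big)$. Then
\begin{equation}\label{scalar}
T^\dag=\Big(\frac\theta n\sum_{\zeta^n=\theta}\frac{\zeta^{j-i-r}}{\overline{p(\zeta)}}\Big)_{n\times r}
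\Gamma_n\,\big(\varphi_{r-1-i+j}\big)_{r\times r}\,\Gamma_m
\Big(\frac1m\sum_{\zeta^m=\theta}\frac{\zeta^{j-i}}{\overline{p(\zeta)}}\Big)_{r\times m},
\end{equation}
where the row index $i$ and the column index $j$ start from $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.bez}, $\Bez(f,p)$ is invertible. A common zero $\zeta$ of $f$ and $p$ would give $B_f(z,\zeta)\equiv0$. If both degrees were less than $r$, the last row of $\Bez(f,p)$ would vanish. This proves the first assertion.

The classical inversion theorem for Bezoutians \cite{HR1984,HR2010} states that, for such $f$ and $p$, $\Bez(f,p)^{-1}=(\varphi_{i+j})_{i,j=0}^{r-1}$. Hence $W=J_r\Bez(f,p)^{-1}=(\varphi_{r-1-i+j})$. On the unit circle $p^\#=\bar p$, so $G=G_n$ and $H=G_m$. These matrices are positive definite, and the Gohberg-Semencul formula \cite{GS} gives $G_k^{-1}=\Gamma_k$. Substituting these expressions and \eqref{circ} into \eqref{main} yields \eqref{scalar}.
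\end{proof}

We turn to the displacement rank. For a matrix $X=(X_{ij})_{i,j=0}^{n-1,m-1}$ with $\nu\times\mu$ blocks, put
\[
\nabla X=(X_{ij}-X_{i-1,j-1})_{i,j=0}^{n,m},
\]
where blocks with an index out of range are zero. Then $\rank\nabla X$ is the least number of terms in a Bezoutian representation
\[
\sum_{i,j}X_{ij}z^iw^j=\frac{\sum_lx_l(z)y_l(w)^\T}{1-zw}
\]
with vector polynomials $x_l,y_l$. For a finite-dimensional space $\mathscr L$ of vector polynomials, let $\delta(\mathscr L)=\dim(\mathscr L+z\mathscr L)-\dim\mathscr L$.

\begin{lemma}\label{lem.outer}
Let $T$ be a block Toeplitz matrix of any rank, and let $XTX=X$. Then
\[
\rank\nabla X=\delta(\Ran X)+\delta(\Ran X^\T).
\]
\end{lemma}

\begin{proof}
Write $X=AB^\T$, where $A$ and $B$ have $s=\rank X$ columns. From $XTX=X$ we get $B^\T TA=I_s$. We have $\nabla X=\mathcal A\mathcal B^\T$ with $\mathcal A=(A,\ zA)$ and $\mathcal B=(B,\ -zB)$, the columns being taken in $\PP^\nu_{n+1}$ and $\PP^\mu_{m+1}$. Moreover,
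\[
\dim\Ker\mathcal A=s-\delta(\Ran X),\qquad \rank\mathcal B=s+\delta(\Ran X^\T).
\]
Let $(u,u')\in\Ker\mathcal A$ and $(v,v')\in\Ker\mathcal B$, and put $x=Au'$, $y=Bv'$. Then $zx=-Au\in\PP_n^\nu$ and $zy=Bv\in\PP_m^\mu$. Since $T$ is block Toeplitz,
\[
v^\T u+v'^\T u'=(Bv)^\T T(Au)+(Bv')^\T T(Au')=-(zy)^\T T(zx)+y^\T Tx=0.
\]
Thus $\Ker\mathcal A\subseteq\Ran\mathcal B^\T$, and so $\rank\mathcal A\mathcal B^\T=\rank\mathcal B-\dim\Ker\mathcal A$.
\end{proof}

\begin{theorem}\label{thm.disp}
Let $T$ be a block Toeplitz matrix with $0<r<\min\{m,n\}$. Then
\begin{equation}\label{disp}
\rank\nabla T^\dag=
\rank\begin{pmatrix}a_1&a_{1-n}\\ \vdots&\vdots\\ a_{m-1}&a_{m-1-n}\end{pmatrix}
+\rank\begin{pmatrix}a_{-1}&\cdots&a_{1-n}\\ a_{m-1}&\cdots&a_{m+1-n}\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be the first matrix on the right side. The space $\mathscr L=\Ran T^\dag$ is the orthogonal complement of $K_n$ in $\PP_n^\nu$. Taking orthogonal complements in $\PP^\nu_{n+1}$, we have $\mathscr L^\perp=K_n+z^n\C^\nu$ and $(z\mathscr L)^\perp=zK_n+\C^\nu$. By Lemma~\ref{lem.char},
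\[
(\mathscr L\cap z\mathscr L)^\perp=K_{n+1}+(\C^\nu+z^n\C^\nu),
\]
and $K_{n+1}$ has codimension $r$. A polynomial $\alpha+z^n\beta$ lies in $K_{n+1}$ exactly when $(\alpha,\beta)\in\Ker R$. Therefore $\dim(\mathscr L\cap z\mathscr L)=r-\rank R$, that is, $\delta(\mathscr L)=\rank R$.

Since $(T^\dag)^\T=(T^\T)^\dag$, the same argument for $T^\T$ shows that $\delta(\Ran(T^\dag)^\T)$ is the second rank in \eqref{disp}. Lemma~\ref{lem.outer} completes the proof.
\end{proof}

\begin{remark}
In the scalar case each rank on the right side of \eqref{disp} is $1$ or $2$, because $\delta(\mathscr L)\ge1$ for $\mathscr L\ne0$. If $m=n$, the two matrices agree up to transposition and permutations. Hence, for a nonzero singular square Toeplitz matrix, $\rank\nabla T^\dag=2$ if $T$ is triangular or a $\lambda$-circulant for some $\lambda\neq0$, and $\rank\nabla T^\dag=4$ in every other case. In the latter case the two Bezoutians of \cite{HH1994} cannot be replaced by one. The value $3$ occurs for rectangular matrices, for instance for $m=3$, $n=4$ and $a_k=1+(-1)^k$.
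\end{remark}

\section{Algorithm and example}\label{sec4}

Theorem~\ref{thm.MP} leads to the following procedure.

\begin{algo}\label{alg}
The input is a block Toeplitz matrix $T$ satisfying \eqref{low} and a vector $b$.
\begin{enumerate}
\item Compute characteristic matrices $P$ and $Q$.
\item Choose an admissible $\theta$.
\item Compute $G$, $H$ and $M$ in structured form from \eqref{defGH} and \eqref{defM}.
\item Compute $G^{-1}$, $H^{-1}$ and $W=M^{-1}$ in structured form.
\item Apply the factors of \eqref{main} to $b$ from right to left, and return $T^\dag b$.
\end{enumerate}
\end{algo}

\subsection{Cost of the algorithm}

We regard $\mu$ and $\nu$ as fixed. We count arithmetic operations, conjugations and zero tests in $\C$, with roots of unity available for the fast Fourier transform. We write $\log$ for $\max\{1,\log_2\}$. The following known algorithms are all deterministic.
\begin{enumerate}
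\item[(F1)] Let $k\le l$. Multiplication or division with remainder of a polynomial of degree $O(l)$ by one of degree $O(k)$ costs $O(l\log k)$. So does the computation of $l$ terms of their power series quotient. The extended gcd in degree $O(k)$ costs $O(k\log^2k)$. See \cite{GG}.
\item[(F2)] Call a matrix \emph{Toeplitz-like} if it is given by displacement generators of bounded length. Arrays of boundedly many Toeplitz or Toeplitz-like blocks are of this kind. In size $O(k)$, sums, products and matrix-vector products cost $O(k\log k)$, and generators of an inverse are obtained from boundedly many linear systems \cite{Pan}. Any consistent Toeplitz-like system, singular or not, is solved in $O(k\log^2k)$ operations \cite[Theorem~1.1]{KN}.
\item[(F3)] Let $A(z)$ be a polynomial matrix of bounded size. Let $\mathscr S$ be the space of polynomial vectors $v$ with $Av\equiv0\pmod{z^\sigma}$ whose components satisfy given degree bounds less than $\sigma$. In $O(\sigma\log^2\sigma)$ operations one finds vectors $v_j$, linearly independent over $\C(z)$, and integers $\ell_j\ge1$ such that the $z^iv_j$ with $0\le i<\ell_j$ form a basis of $\mathscr S$. These are the elements of positive defect of a $\sigma$-basis of Beckermann and Labahn \cite{BL}.
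\end{enumerate}

We first show that the circulants in \eqref{defGH} and \eqref{main} need not be formed.

\begin{lemma}\label{lem.circ}
Let $1\le k\le n$ and $\Phi=R/v$. Here $R$ is a matrix Laurent polynomial of bounded size with exponents $O(k)$, and $v$ is a polynomial of degree $O(k)$ coprime to $z(z^n-\theta)$. Then:
\begin{enumerate}
\item[(i)] $\omega=(z^n-\theta)^{-1}\bmod v$ is computed in $O(k\log k\log n)$ operations;
\item[(ii)] given $\omega$, the product of $C_n(\Phi)$ and a vector costs $O(n\log k)$;
\item[(iii)] any $k$ consecutive block diagonals of $C_n(\Phi)$ cost $O(k\log k\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case of constant $v$ is clear, so let $\deg v\ge1$. For (i), compute $z^n\bmod v$ by repeated squaring and use one extended gcd.

Let $u\in\PP_n^1$ and $y=C_n(1/v)u$. Then $vy=u-(z^n-\theta)s$ for a polynomial $s$ with $\deg s<\deg v$. Reducing modulo $v$ and modulo $z^n$ gives
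\begin{equation}\label{series}
s=u\omega\bmod v,\qquad y\equiv(u+\theta s)/v\pmod{z^n}.
\end{equation}
By (F1), computing $y$ and multiplying by $R$ modulo $z^n-\theta$ cost $O(n\log k)$. This proves (ii).

Put $y_i=\frac1n\sum_{\zeta^n=\theta}\zeta^{-i}/v(\zeta)$ for $i\in\mathbb Z$, so that $y_{i-n}=\theta y_i$. The diagonals in (iii) are obtained by convolving the coefficients of $R$ with $O(k)$ consecutive $y_i$. It is therefore enough to compute $O(k)$ consecutive $y_i$ with $0\le i<n$. By \eqref{series} with $u=1$, these are Taylor coefficients of $g/v$, where $g=1+\theta\omega$. The Taylor coefficients of $g/v$ from index $i$ onwards are those of $g_i/v$ with $g_i=z^{-i}g\bmod v$. We find $g_i$ by repeated squaring, as in \cite{F}, and then expand $g_i/v$.
\end{proof}

Next, we compute the characteristic matrices.

\begin{lemma}\label{lem.find}
Let $T\ne0$.
\begin{enumerate}
\item[(i)] Given an integer $k$ with $r\le k<\min\{m,n\}$, one can compute $P$ and $Q$ from the first $2k$ and the last $2k$ blocks $a_i$ in $O(k\log^2k)$ operations.
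\item[(ii)] With no information on $r$, one can decide whether \eqref{low} holds, and compute $P$ and $Q$ if it does, in $O(N\log r+r\log^2r)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
By the end of the proof of Lemma~\ref{lem.char}, it suffices to treat $P$. Let $1\le k<\min\{m,n\}$. Let $K'$ consist of the $x\in\PP_{k+1}^\nu$ that satisfy the first $k$ and the last $k$ of the block equations defining $K_{k+1}$. Put
\[
A(z)=\sum_{i=0}^{2k-1}\begin{pmatrix}a_{1-n+i}\\ a_{m-2k+i}\end{pmatrix}z^i.
\]
Then $x\in K'$ if and only if $Ax\equiv y\pmod{z^{2k}}$ for some $y\in\PP_k^{2\mu}$, and this $y$ is unique. Apply (F3) to the space $\mathscr S$ of such pairs $(x,y)$. We obtain pairs $(x_j,y_j)$ and a basis $z^ix_j$, $0\le i<\ell_j$, of $K'$. Set $d_j=k+1-\ell_j$, so that $0\le d_j\le k$ and $\deg x_j\le d_j$.

(i) Suppose that $r\le k$. We claim that $K'=K_{k+1}$. For $x\in K'$, let
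\[
w=\sum_{i=k+1-n}^{m-1}\big([z^i]\,ax\big)z^i.
\]
Let $q$ be a row of a left characteristic matrix $Q$, with index $d\le r\le k$. For $k+1-n+d\le i\le m-1$, we have $[z^i]\,qw=[z^i]\,(qa)x=0$ by \eqref{left}. Every other coefficient of $qw$ involves only the first $d$ or the last $d$ coefficients of $w$, which vanish. Hence $Qw=0$, so $w=0$. This proves the claim.

By the dimension formula of Lemma~\ref{lem.char}, $K'$ is now spanned by shifts of the $\nu$ columns of a right characteristic matrix. So the $x_j$ span $\C(z)^\nu$. If $(x,y)$ and $(zx,y')$ both lie in $\mathscr S$, then $y'=zy$, because $\deg zy<2k$. Thus $\mathscr S$ is also spanned by shifts of $\nu$ vectors, and there are at most $\nu$ pairs $(x_j,y_j)$. It follows that there are exactly $\nu$ of them, and that $\det(x_1,\dots,x_\nu)\not\equiv0$. From $\sum_j\ell_j=\nu(k+1)-r$ we get $\sum_jd_j=r$. Repeated use of \eqref{shift} gives $x_j\in K_{d_j+1}$. Therefore $P=(x_1,\dots,x_\nu)$ is a right characteristic matrix.

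(ii) Accept $k$ if there are exactly $\nu$ vectors $x_j$, their determinant is nonzero, $\sum_jd_j\le k$, and $x_j\in K_{d_j+1}$ for all $j$. By (i), $k$ is accepted when $r\le k$. Conversely, if $k$ is accepted, then the $z^ix_j$ with $0\le i<n-d_j$ are independent elements of $\Ker T$, so $r\le\sum_jd_j\le k$. In all cases $d_j\le\min\{k,r\}$. Hence the test costs $O(k\log^2k+N\log\min\{k,r\})$.

If $\min\{m,n\}=1$, then \eqref{low} fails. Otherwise, test in turn
\[
k_0=\lceil N/\log^2N\rceil,\qquad k_i=2^{i-1}\lceil N/\log N\rceil\quad(i\ge1),
\]
replacing a value by $\min\{m,n\}-1$ if it is larger. Stop at the first acceptance, or when $\min\{m,n\}-1$ has been rejected. The first test costs $O(N\log r)$. Further tests occur only if $r>k_0$, and then $\log N=O(\log r)$. For $i\ge1$, test $i$ costs $O(k_i\log^2N)$, and the last test has $k_i\le\max\{k_1,2r\}$. Their total cost is $O(N\log N+r\log^2N)=O(N\log r+r\log^2r)$.
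\end{proof}

\begin{theorem}\label{thm.cost}
Let $T\ne0$ be a block Toeplitz matrix with blocks of fixed size. The following bounds hold for deterministic algorithms in exact arithmetic.
\begin{enumerate}
\item[(a)] Suppose that an integer $k$ with $r\le k<\min\{m,n\}$ is given. From $O(k)$ entries of $T$, a description of $T^\dag$ by $O(r)$ numbers is computed in $O(k\log k\log N)$ operations. From this description, any entry of $T^\dag$ is computed in $O(r\log r\log N)$ operations, and any product $T^\dag b$ in $O(N\log r)$ operations.
\item[(b)] For arbitrary and unknown $r$, the vector $T^\dag b$ is computed from the blocks $a_i$ and from $b$ in $O(N\log r+r\log^2r)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We follow Algorithm~\ref{alg}. Step 1 is Lemma~\ref{lem.find}(i).

For Step 2, multiply $\det(P^\#P)\det(QQ^\#)$ by a monomial to obtain a monic polynomial $\sum_i\pi_iz^i$ of degree $O(r)$. By Cauchy's bound, its zeros have modulus less than $\lambda=2+\sum_i\pi_i\bar\pi_i$. So $\theta=\lambda^N$ is admissible, and it is found in $O(r\log r+\log N)$ operations.

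By Cramer's rule, Lemma~\ref{lem.circ} applies, with $r$ in place of $k$, to the four circulants in \eqref{defGH} and \eqref{main}. The matrices $G$ and $H$ involve fewer than $2r$ consecutive block diagonals, so they cost $O(r\log r\log N)$. The columns of $C_n(P)E$ and the rows of $F^\T C_m(Q)$ are supported in the first $r$ and the last $r$ block positions. Hence $M$ is a product of three mosaic Toeplitz matrices of size $O(r)$ with boundedly many blocks. The middle one consists of the four corners of $T$ and involves $O(r)$ of the $a_i$. By (F2), generators of $G^{-1}$, $W$ and $H^{-1}$ cost $O(r\log^2r)$.

We store these generators, $\theta$, the indices $d_j$, $d'_j$, and the data $R,v,\omega$ of Lemma~\ref{lem.circ} for the two circulants in \eqref{main}. These are $O(r)$ numbers. The matrix $G^{-1}WH^{-1}$ is then applied to a vector in $O(r\log r)$ operations, and Lemma~\ref{lem.circ}(ii) gives the bound for $T^\dag b$. An entry of $T^\dag$ requires one row of $\widehat U$ and one column of $\widehat V$, which Lemma~\ref{lem.circ}(iii) provides.

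(b) Apply Lemma~\ref{lem.find}(ii). If \eqref{low} holds, continue as in (a). The cost is as stated, since $r\log N=O(r\log r+N)$.

Otherwise $k=\min\{m,n\}\le r$. By cutting $T$ into pieces of at most $k\times k$ blocks, we multiply $T$ or $T^*$ by a vector in $O(N\log k)$ operations. Let $m\le n$. The blocks of $S=TT^*$ satisfy
\[
S_{ij}-S_{i-1,j-1}=a_ia_j^*-a_{i-n}a_{j-n}^*\qquad(1\le i,j<m).
\]
After its rows and columns are grouped by components, $S$ is therefore Toeplitz-like of size $O(k)$. Its generators come from this identity and from its first block column, which costs $O(N\log k)$. By (F2), we solve the consistent system $S^2y=Sb$ in $O(k\log^2k)$ operations. Then $y-S^\dag b\in\Ker S=\Ker T^*$, so $T^*y=T^*S^\dag b=T^\dag b$.

If $n<m$, use $S=T^*T$ in the same way and solve the consistent system $S^2y=T^*b$. The vector $Sy$ lies in $\Ran T^*$ and satisfies the normal equations, so it equals $T^\dag b$.
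\end{proof}

\begin{remark}
Part (a) does not extend to $r=\min\{m,n\}$. The scalar Toeplitz matrices of that rank form an open subset of $\C^{N-1}$, and $T^\dag$ determines $T$. So all $N-1$ entries must be read, however small $r$ is.
\end{remark}

\subsection{An exact example}

Let $T=(i-j)_{i,j=0}^{m-1,n-1}$ with $m,n\ge3$, and put $d=m-n$. Here $r=2$, $p=(1-z)^2$, and $\theta=-1$ is admissible. Formula \eqref{deff} gives $f=m+(4-2n)z+(2n-m)z^2$. The matrices of order $2$ in Theorem~\ref{thm.scalar} are
\[
W=\frac18\begin{pmatrix}-d&-2-d\\ 2-d&-d\end{pmatrix},\qquad
G_k=\frac k{48}\begin{pmatrix}k^2+2&k^2-4\\ k^2-4&k^2+2\end{pmatrix}.
\]
Put $\xi_i=2i+1-n$ and $\eta_j=2j+1-m$. Row $i$ of the first factor in \eqref{scalar} is $\frac14(-\xi_i-1,\ -\xi_i+1)$, and column $j$ of the last factor is $\frac14(\eta_j+1,\ \eta_j-1)^\T$. Multiplying out, we find
\[
(T^\dag)_{ij}=\frac6{mn}\left(\frac{\eta_j}{m^2-1}-\frac{\xi_i}{n^2-1}+\frac{3d\,\xi_i\eta_j}{(m^2-1)(n^2-1)}\right).
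\]
This can be checked independently from $2T=\eta\mathbf 1^\T-\mathbf 1\xi^\T+d\,\mathbf 1\mathbf 1^\T$, since $\xi$ and $\eta$ are orthogonal to the all-ones vectors $\mathbf 1$. By Theorem~\ref{thm.disp}, $\rank\nabla T^\dag=4$.

\section{Conclusions}\label{sec5}

For a block Toeplitz matrix of rank $0<r<\min\{m,n\}$, the Moore-Penrose inverse is given by two circulants and three mosaic Toeplitz matrices of order $r$, and its displacement rank is given by \eqref{disp}. This removes the projections from the formula of Ban and Hu and covers block matrices as well. For a fixed block size, the formula describes $T^\dag$ by $O(r)$ numbers and leads to a least squares solver of cost $O(N\log r+r\log^2r)$ for every positive rank. We have not studied bit complexity or rounding errors. In particular, the large value of $\theta$ in the proof of Theorem~\ref{thm.cost} serves only to make the algorithm deterministic and is not meant for floating-point computation.

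\end{document}
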